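\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\agree}{agree}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

\title{Collide-Route-Count: An Elementary Lower Bound\\ for Dense Knowledge Graph Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense retrievers answer queries on a knowledge graph from node embeddings computed in advance. \citet{seeder} proved that, on a random $n$-node graph with at least three relation types, placing the answer to every multi-hop query among the top $B$ nodes takes $\Omega(\frac nB\log\frac nB)$ bits per node. Their proof combines an entropy argument with the expansion theorem of \citet{fjrst} for random permutations acting on tuples. We give a short proof that uses neither and relies on no outside result. Its one estimate about random graphs bounds the chance that two relation sequences send a tuple of nodes to the same place, and comes from adding up vertex degrees. The conclusion is also stronger: the leading constant is at least doubled, the query length is explicit, and with high probability the bound holds at all but $B$ nodes, rather than only on average.
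\end{abstract}

\section{Introduction}

Many questions asked of a knowledge graph (KG) describe their answer by a chain of relations: start at a paper, move to its author, then move to that author's institution. A dense retriever cannot follow this chain when the query arrives. It must score each node from an embedding that was stored beforehand.

\citet{seeder} showed that this restriction is costly. If each relation is a random permutation of $n$ nodes, and queries have logarithmic length, then embeddings need on the order of $n\log n$ bits each (their Theorem~C.5). A narrow message-passing network that sees the query solves the same problem (their Theorem~C.6). The network is easy to construct. The difficulty lies in the lower bound, whose proof imports an expansion theorem from spectral graph theory.

We prove the lower bound from first principles, in three stages. First, we bound how often two relation sequences \emph{collide}, meaning that they send a tuple of nodes to the same tuple. Next, we deduce that short sequences can \emph{route} any tuple to any other. Finally, we \emph{count} the graphs that are compatible with $B+1$ short embeddings. The last stage uses a ranking observation of \citet{seeder}. The main simplification is in the first two, which together take about a page and replace the expansion theorem.

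\section{Background and Problem Setting}

Our graphs have node set $[n]$ and $k$ relation types, where type $j$ is a permutation $\sigma_j$ of $[n]$. A query gives a source $s$ and a \emph{word} $r$, that is, a sequence of relation types. Its answer is the node reached from $s$ by following $r$. Words never contain inverse relations.

A dense retriever stores a binary string $x_t$ at each node $t$ and returns the $B$ nodes with the largest scores $F(x_t,s,r)$. The strings may depend on the graph in any way, but $F$ may not. Throughout, $B$ and $k$ are fixed and $n\to\infty$.

\section{Related Work}

The only earlier proof of the lower bound that we know is that of \citet{seeder}. It quotes expansion on $(B+1)$-tuples from \citet{fjrst}, and grows balls in both directions to route tuples. It then bounds the entropy of each block in a partition of the nodes, and converts entropy to length with a prefix-free code. We keep two of its ideas: reserving two relations for routing, and sending an answer to the lowest-ranked of $B+1$ nodes.

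The routing statement (Lemma~\ref{lem:route}) is due to \citet{fjrst}; our contribution is its proof. Their argument follows \citet{broder} in bounding the trace of a high power of a symmetric adjacency matrix; see also \citet{eberhard}. Longer arguments give much sharper spectral bounds \citep{hanany,cassidy}. From \citet{broder} and \citet{fjrst} we take the device of revealing edges one at a time and counting ``coincidences.'' Comparing the numbers of edges and vertices covered by a walk is standard in the study of words in random permutations \citep{nica,linial}. In particular, the limiting form of Lemma~\ref{lem:collide} for fixed words follows from \citet{nica}, whereas we need words that grow with $n$. Taking powers to turn an $\ell^2$ bound into an entrywise bound is also standard.

\section{Why dense retrieval needs large embeddings}

\begin{tcolorbox}[colback=blue!5,colframe=blue!45!black,title={Informal version of Theorems~\ref{thm:main} and~\ref{thm:network}}]
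Take $k\ge3$ random relations on $n$ nodes, and allow queries of length about $3(B+1)(B+3)\log_2 n$. With high probability, a dense retriever that always ranks the answer in its top $B$ must store at least
\[
\Bigl(\frac{k-2}{B+1}-o(1)\Bigr)\,n\log_2 n
\]
bits at every node, with at most $B$ exceptions. In contrast, message passing of width $\bigO(Lk)$ answers all queries of length up to $L$.
\end{tcolorbox}

Appendix~\ref{app:proofs} contains the formal statements and complete proofs. Here we explain where the saving comes from.

The trace of a power of a symmetric adjacency matrix is a sum over words in the permutations \emph{and their inverses}. Some of these words cancel to the identity, and others reduce to proper powers. Both kinds fix too many tuples. One must therefore count the exceptional words, and prove a structural statement about the closed walks that the other words can trace.

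We instead sum the squared entries of the transition matrix of a \emph{directed} walk. This is still a trace, but it only compares two forward words of equal length, and the only exceptional case is that they are equal. Two different words, once their common beginning and ending are removed, trace walks that leave by different edges and arrive by different edges. Every visited vertex then has degree at least two. Any early meeting creates a vertex of degree at least three, and this costs an extra factor of nearly $n$ in probability. No classification of words is needed.

\section{Conclusion, Limitations, \& Future Work}

The capacity bound for dense retrieval follows from a degree count, Markov's inequality, and a union bound. Its order $n\log n$ is optimal for fixed $B$ and $k$. We have not optimized the query length, and we do not know whether the factor $1/(B+1)$ is necessary. We also do not revisit the separate bound of \citet[Theorem~C.2]{seeder} for yes-or-no decisions on shorter queries, which already has a self-contained proof.

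\appendix

\section{Relation tracing: statements and proofs}
\label{app:proofs}

We work in the model of \citet{seeder}.

\begin{definition}[Relation tracing and correct assignments]
A \emph{relation-tracing graph} $G$ is given by permutations $\sigma_1,\dots,\sigma_k$ of $[n]$, with an edge of type $j$ from each vertex $s$ to $\sigma_j(s)$. For a word $r=(r_1,\dots,r_\ell)$ over $[k]$, put $\sigma_r=\sigma_{r_\ell}\circ\dots\circ\sigma_{r_1}$. Let $\mathcal R$ be the set of words of length at most $L$.

Choose a function $F:\{0,1\}^*\times[n]\times\mathcal R\to\R$ and a tie-breaking order on $[n]$, neither depending on $G$. An assignment of binary strings $(x_t)_{t\in[n]}$ is \emph{correct} for $G$ if, for all $s\in[n]$ and $r\in\mathcal R$, sorting the vertices $t$ by decreasing $F(x_t,s,r)$ puts $\sigma_r(s)$ in one of the first $B$ places.
\end{definition}

\subsection{Hardness of retrieval by counting}

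\begin{theorem}\label{thm:main}
Fix $B\ge1$ and $k\ge3$. Let $C_B=3(B+1)(B+3)$ and $L\ge\ceil{C_B\log_2 n}+1$, and let $\sigma_1,\dots,\sigma_k$ be independent and uniform. With probability $1-o(1)$, every correct assignment for $G$ satisfies
\[
\abs{x_t}>b:=\frac{k-2}{B+1}\bigl(\log_2(n!)-n\log_2B\bigr)-2\log_2n-1
\]
for all but at most $B$ vertices $t$. Consequently, any rule that gives each $G$ a correct assignment has
\[
\E_G\Bigl[\frac1n\sum_{t=1}^n\abs{x_t}\Bigr]
\ge\Bigl(\frac{k-2}{B+1}-o(1)\Bigr)\bigl(\log_2(n!)-n\log_2B\bigr)
=\Omega\Bigl(\frac nB\log\frac nB\Bigr).
\]
\end{theorem}

Theorem~C.5 of \citet{seeder} is the last display with the smaller constant $\frac1{2(B+1)}$ in place of $\frac{k-2}{B+1}$, and with $C_B$ unspecified.

\begin{proof}
Put $m=B+1$. By Lemma~\ref{lem:route} below, with probability $1-o(1)$ any $m$ distinct vertices can be sent, in order, to any $m$ distinct vertices by a word over $\{2,3\}$ of length at most $C_B\log_2n$. Fix $\sigma_2,\sigma_3$ with this property. There remain $(n!)^{k-2}$ equally likely graphs.

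A \emph{sample} consists of distinct vertices $t_1,\dots,t_m$ and strings $y_1,\dots,y_m$, each of length at most $b$. There are at most $(n2^{b+1})^m$ samples. A graph \emph{fits} a sample if it has a correct assignment with $x_{t_i}=y_i$ for all $i$. We must show that $G$ is unlikely to fit any sample.

Fix a sample, a vertex $s$, and a type $j\notin\{2,3\}$. Among the graphs that fit the sample, $\sigma_j(s)$ takes at most $B$ values. Indeed, suppose it takes distinct values $u_1,\dots,u_m$. Choose a word $p$ over $\{2,3\}$, of length at most $L-1$, with $\sigma_p(u_i)=t_i$ for all $i$. For the query $(s,(j,p))$, the sample alone determines the relative ranking of $t_1,\dots,t_m$. The last of these, say $t_i$, is behind $B$ vertices and is not returned. Yet $t_i$ is the answer in a fitting graph with $\sigma_j(s)=u_i$, a contradiction.

Each sample is therefore fitted by at most $B^{(k-2)n}$ graphs, so
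\[
\Pr(G\text{ fits some sample})\le(n2^{b+1})^m\Bigl(\frac{B^n}{n!}\Bigr)^{k-2}=n^{-m}.
\]
This proves the first claim. The expected average length is then at least $(1-o(1))(1-B/n)\,b$, which gives the second.
\end{proof}

It remains to prove the routing property. In the next two lemmas, $m\ge1$ is fixed, implied constants depend only on $m$, and $\sigma_2,\sigma_3$ are independent uniform permutations of $[n]$. They act coordinatewise on the set $T$ of ordered $m$-tuples of distinct vertices; note that $\abs T\le n^m$. For words $v,w$ over $\{2,3\}$, write
\[
\agree(v,w)=\abs{\{u\in T:\sigma_v(u)=\sigma_w(u)\}}.
\]

\begin{lemma}[Routing]\label{lem:route}
With probability $1-o(1)$, for all $u,t\in T$ there is a word $p$ over $\{2,3\}$, of length at most $3m(m+2)\log_2n$, with $\sigma_p(u)=t$.
\end{lemma}

\begin{proof}
Let $\ell=\ceil{(m+1)\log_2n}$, and let $A(u,t)$ be the fraction of words in $\{2,3\}^\ell$ that send $u$ to $t$. The matrix $A$ is an average of permutation matrices, so its rows and columns sum to $1$. Let $J$ be the $T\times T$ matrix with all entries $1/\abs T$. Expanding the squares in the Frobenius norm gives
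\[
\norm{A-J}_{\mathrm F}^2=\norm{A}_{\mathrm F}^2-1
=4^{-\ell}\sum_{v,w\in\{2,3\}^\ell}\bigl(\agree(v,w)-1\bigr).
\]
The terms with $v=w$ contribute at most $2^{-\ell}n^m\le1/n$. By Lemma~\ref{lem:collide}, the others contribute at most $\bigO(\ell^{2m+2}/n)$ in expectation. Markov's inequality now gives $\norm{A-J}_{\mathrm F}<n^{-1/3}$ with probability $1-o(1)$.

Since $AJ=JA=J^2=J$ and the norm is submultiplicative, on this event
\[
\norm{A^{3m}-J}_{\mathrm F}=\norm{(A-J)^{3m}}_{\mathrm F}<n^{-m}\le1/\abs T.
\]
Every entry $A^{3m}(u,t)$ is thus positive, so some word of length $3m\ell\le3m(m+2)\log_2n$ sends $u$ to $t$.
\end{proof}

\begin{lemma}[Collisions]\label{lem:collide}
If $v,w\in\{2,3\}^\ell$ are distinct and $n\ge4m\ell$, then
\[
\E\agree(v,w)\le1+\bigO(\ell^{2m+2}/n).
\]
\end{lemma}

\begin{proof}
Each letter permutes $T$, so deleting a common first or last letter does not change $\agree(v,w)$. As the bound increases with $\ell$, we may assume that $v$ and $w$ differ in their first letters and also in their last letters.

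Fix $u\in T$. From each $u_i$, start one walk following $v$ and one following $w$. Run these $2m$ walks for $\ell$ rounds. In each round they take one step each, in a fixed order, and we reveal an edge only when it is first used. A vertex is \emph{seen} if it is an entry of $u$ or the head of a revealed edge. A step is a \emph{coincidence} if it reveals a new edge whose head was already seen.

Given the past, the head of a new edge is uniform on a set of at least $n'=n-2m\ell$ vertices. At most $3m\ell$ vertices are ever seen, so each step is a coincidence with conditional probability at most $3m\ell/n'$. We split the event $\sigma_v(u)=\sigma_w(u)$ into two cases.

\emph{Case 1: there is no coincidence before the last round.}
The first round reveals $2m$ different edges, because the first letters differ. By induction, each round before the last leaves the walks at $2m$ distinct, newly seen vertices, and so every step of the next round reveals a new edge. In the last round, for each $i$, the later of the two walks from $u_i$ must land exactly where the earlier one did. This case has probability at most $(1/n')^m$.

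\emph{Case 2: there is a coincidence before the last round.}
Consider the directed multigraph of seen vertices and revealed edges at the end of the process. Every vertex has total degree (in plus out) at least $2$:
\begin{itemize}
\item a starting vertex has outgoing edges of both types, as the first letters differ;
\item a final vertex has incoming edges of both types, as $\sigma_v(u)=\sigma_w(u)$ and the last letters differ;
\item any other vertex is entered and then left by a walk.
\end{itemize}
The head of the early coincidence has degree at least $3$. If it is a starting vertex, it has an incoming edge as well as its two outgoing ones. Otherwise it has two incoming edges, and an outgoing edge because the walk continues.

Summing degrees shows that there are more edges than vertices. But we began with $m$ vertices, and each new edge added a vertex unless it was a coincidence. Hence
\[
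\#\text{coincidences}=m+\#\text{edges}-\#\text{vertices}\ge m+1.
\]
By a union bound over sets of $m+1$ steps, this case has probability at most $(2m\ell)^{m+1}(3m\ell/n')^{m+1}$.

Adding the two cases and summing over $u\in T$, we obtain
\[
\E\agree(v,w)\le\Bigl(\frac n{n'}\Bigr)^m\Bigl(1+\frac{(6m^2\ell^2)^{m+1}}{n'}\Bigr)
=1+\bigO(\ell^{2m+2}/n).\qedhere
\]
\end{proof}

The $B$ exceptions in Theorem~\ref{thm:main} are unavoidable. Give $B$ vertices the empty string, which always scores $\frac12$. Let every other vertex store its own name and all of $G$, and score $1$ if it is the answer and $0$ if not. This assignment is correct, and uses $\bigO(kn\log n)$ bits per node.

\subsection{Tracing by query-conditioned message passing}

For completeness, we include the positive half of the separation. Both the statement and the construction are from \citet[Theorem~C.6]{seeder}; we change only the constants.

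\begin{theorem}\label{thm:network}
For all $k,L\ge1$, some $L$-layer message-passing network of width $\bigO(Lk)$, using softmax attention with finite logits and pointwise ReLU updates, does the following. Let $\widetilde G$ be a subgraph of a relation-tracing graph, $s$ a vertex of $\widetilde G$, and $r\in\mathcal R$. Pad $r$ to length $L$ with the symbol $0$, and supply its letters as one-hot vectors to all nodes and edges. In addition, each edge knows its type and each node knows whether it is $s$. The network outputs $1$ at the end of the walk from $s$ along $r$, if that walk lies in $\widetilde G$, and $0$ everywhere else. Its parameters depend only on $k$ and $L$, and it uses no node identifiers.
\end{theorem}

\begin{proof}
Add a loop of type $0$ at each vertex. A vertex then has at most one incoming edge of each of the $k+1$ types. Each vertex $t$ carries the query and a bit $a_t$, initially $1$ only at $s$.

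In layer $i$, an edge $u\to t$ computes a bit $g$ that says whether its type is $r_i$. In terms of the one-hot vectors $e$ of its type and $z$ of $r_i$, this is $g=\sum_h(e_h+z_h-1)_+$. Give the edge logit $g\ln(3k)$ and value $a_u+g$, and let $c$ be the attention output at $t$. If some incoming edge has $g=a_u=1$, then it has value $2$ and weight at least $3k/(3k+k)=\frac34$, so $c\ge\frac32$. Otherwise all values are at most $1$, so $c\le1$.

The update $a_t\gets(2c-2)_+-(2c-3)_+$ therefore sets $a_t=1$ if an edge of type $r_i$ enters $t$ from a vertex with bit $1$, and sets $a_t=0$ otherwise. After $L$ layers, these bits are the required outputs.
\end{proof}

\end{document}
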